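# GROUND STATES OF A TWO-DIMENSIONAL EPITAXIAL GROWTH MODEL: MOUND SHAPE AND ENERGY ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimizers of the free energy of the epitaxial growth model without slope selection are studied on a periodic square of side $L$, for small values of $\varepsilon=\sqrt\delta/L$, where $\delta$ is the surface diffusion coefficient. We prove that their critical points are nondegenerate and lie at mutual distances of order $L$. Their number $N\ge4$ depends neither on $\varepsilon$ nor on the minimizer. As $\varepsilon\to0$, summits and pits become round, with principal curvatures of modulus asymptotic to $(\delta^{-1}\ln\frac1\varepsilon)^{1/2}$, and the curvatures at saddles are smaller by a factor $\sqrt2$. Every rescaled limit profile is analytic except at $N$ points, where its Hessian is unbounded. We also expand the minimum energy up to an error $O(\delta)$, and find that the critical points contribute $-\frac{3\pi}{2}N\delta\ln\ln\frac1\varepsilon$. The value of $N$ is not determined.

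**Key words.** Thin film epitaxy, model without slope selection, ground states, mound shape, large system limit, isolated singularities, energy expansion.

## 1. Introduction

This paper deals with the equilibria of lowest energy of the thin film equation

$$\partial_t h=-\nabla\cdot\Big(\frac{\nabla h}{1+|\nabla h|^2}\Big)-\delta\Delta^2h \tag{1}$$

on $\Omega=(0,L)^2$, with periodic boundary conditions and $\delta>0$. The height $h$ is driven by the uphill Ehrlich–Schwoebel current of Johnson *et al.* [7] and by surface diffusion. Equation (1) is the $L^2$ gradient flow of

$$\mathcal J(h)=\frac12\int_\Omega\Big(\delta|\Delta h|^2-\ln(1+|\nabla h|^2)\Big). \tag{2}$$

The logarithm favours no finite slope, so the mounds steepen as they merge. We call a global minimizer of $\mathcal J$ a *ground state*, and we set $\varepsilon=\sqrt\delta/L$.

Grasselli *et al.* [5] proved that solutions of (1) with Neumann conditions converge to a single equilibrium. Khalfi, Pierre, Alaa and Guedda [8] did the same in the periodic case for the linear scheme of Chen *et al.* [3], which they interpreted as a DC algorithm. These theorems do not describe the limit. In the two-dimensional simulation of [8], a state previously reported as final gives way to a single-mode profile, regarded there as a minimizer. A similar profile was computed in [3]. One would like to know what this surface looks like in a large system.

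The large-slope regime was analyzed by Golubović [4] and by Guedda and Trojette [6], with a view to the coarsening laws. Li and Liu [11] proved that ground states exist, that their mean square slope is of order $\varepsilon^{-2}$, and that their energy per unit area is of order $\ln\varepsilon$. Li [10] identified the $\Gamma$-limit of the renormalized energies, which corresponds to an infinite Ehrlich–Schwoebel barrier. These results concern integral quantities. They do not bound the number of mounds, and they do not exclude pyramids with sharp ridges or curves of critical points. For a symmetric one-dimensional mound, the shape follows from the first integral $\delta h_{xx}^2+\ln(1+h_x^2)$. We know of no pointwise description in two dimensions.

We give such a description for all sufficiently small $\varepsilon$ (Theorems 7 and 8).

- All ground states have the same number $N\ge4$ of critical points, independent of $\varepsilon$. These points are at distance at least $cL$ from each other, and half of them are saddles.
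- At each critical point, the principal curvatures are
$$\Big(\frac1\delta\ln\frac1\varepsilon\Big)^{1/2}\Big(k_i+O\big(|\ln\varepsilon|^{-1/4}\big)\Big),\qquad i=1,2.$$
Here $(k_1,k_2)$ equals $(-1,-1)$ at a summit, $(1,1)$ at a pit, and $(1/\sqrt2,-1/\sqrt2)$ at a saddle.
- Every limit of rescaled ground states is real analytic outside $N$ points. In particular, it has neither ridges nor flat facets.
- For an absolute constant $e_0$,
$$\min\mathcal J=L^2\ln\varepsilon+e_0L^2-\frac{3\pi}2N\,\delta\ln\ln\frac1\varepsilon+O(\delta).$$

The separation of the critical points and the curvature law also hold for local minimizers whose neighbourhood of minimality has a fixed size in the rescaled variables. The simulations suggest that $N=4$, but we do not prove this.

The picture resembles that of Ginzburg–Landau vortices [2], with $\ln\ln$ in place of $\ln$. Here, however, there is no maximum principle, and the limit current $\nabla h/|\nabla h|^2$ is singular on a set about which nothing is known in advance. Our main tool is that the potential is superharmonic as a function of the slope. We exploit this through random competitors built from an isometric embedding of the torus in $\mathbb R^4$. Averaging variations over the coordinates of an embedding is a classical device in geometry [9]. We also follow the quadratic part of the solution from one scale to the next, as Andersson, Shahgholian and Weiss [1] did for the unstable obstacle problem. Most of the work consists in showing that this quadratic part becomes large and invertible near any point of small slope.

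Section 2 introduces the rescaled problem, and Section 3 contains the a priori estimates. Nondegeneracy is established in Section 4. The shape of the mounds is determined in Section 5 and the energy is expanded in Section 6. The last section lists what remains open.

## 2. Formulation of the large system problem

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ and $\mathcal H=\{u\in H^2(\mathbb T):\int u=0\}$. We write $h(x)=L^2\delta^{-1/2}u(x/L)$ and $\langle\xi\rangle=(\varepsilon^2+|\xi|^2)^{1/2}$. Then $D^2h(x)=\delta^{-1/2}D^2u(x/L)$, and $\mathcal J(h)=L^2(I_\varepsilon(u)+\ln\varepsilon)$ with

$$I_\varepsilon(u)=\int_{\mathbb T}\frac12|\Delta u|^2+F(\nabla u),\qquad F(\xi)=F_\varepsilon(\xi)=-\ln\langle\xi\rangle. \tag{3}$$

We allow all $\varepsilon\in[0,1]$. The functional $I_0$ is the limit functional of [10]. Since $F(\xi)\ge-|\xi|$ and $I_\varepsilon(\cos2\pi x_1)<\infty$, the direct method and Fatou's lemma show that $I_\varepsilon$ has a minimizer in $\mathcal H$.

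Given $\rho>0$, we call $u\in\mathcal H$ a *$\rho$-minimizer* if $I_\varepsilon(u)<\infty$ and

$$I_\varepsilon(u)\le I_\varepsilon(u+\phi)\qquad\text{for all }\phi\in H^2(\mathbb T)\text{ with }\|\Delta\phi\|_{L^2}\le\rho.$$

Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\rho$. For ground states we take $\rho=1$, so they are absolute. Matrices carry the operator norm.

We fix a random vector $X\in\mathbb R^4$ with a smooth, radial, radially nonincreasing density, positive for $|X|<4$ and zero elsewhere. Its covariance is a multiple $\sigma^2I$ of the identity. Its orthogonal projections on all two-dimensional subspaces have the same density $\gamma$. This density is smooth, radial, radially nonincreasing, and positive exactly on $B_4$. We put $\gamma_s=s^{-2}\gamma(\cdot/s)$ and $f_s=F*\gamma_s$.

**Lemma 1.** *For all $s>0$,*

$$f_s\le F,\qquad\Delta f_s\le0,\qquad|D^kf_s(\xi)|\le C(s+\langle\xi\rangle)^{-k}\quad(k=1,2). \tag{4}$$

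*If $\langle\xi\rangle\le s$, then*

$$F(\xi)-f_s(\xi)\ge c,\qquad\Delta f_s\le-cs^{-2}\ \text{ on }\overline B_s(\xi). \tag{5}$$

*Proof.* We have $-\Delta F=2\pi\nu$ and $F=F_0*\nu$. Here $\nu$ is the Dirac mass if $\varepsilon=0$, and it has the density $\varepsilon^2/(\pi\langle\xi\rangle^4)$ otherwise. In both cases $\nu$ is a probability measure with $\nu(\overline B_\varepsilon)\ge1/2$. The function

$$(F_0-F_0*\gamma_s)(\xi)=\int\ln_+\frac{|y|}{|\xi|}\,\gamma_s(y)\,dy$$

is nonnegative, and it is at least $c$ on $\overline B_{2s}$. Convolution with $\nu$ gives the first inequalities in (4) and (5). The statements on $\Delta f_s=-2\pi\,\nu*\gamma_s$ follow from $\gamma_s\ge0$ and from $\gamma_s\ge cs^{-2}$ on $\overline B_{3s}$.

The probability density $\nu*\gamma_s$ is radially nonincreasing and bounded by $C(s+\varepsilon)^{-2}$. It is therefore bounded by $C(s+\langle\xi\rangle)^{-2}$, and its mass $m$ in $B_{|\xi|}$ is at most $C|\xi|^2(s+\langle\xi\rangle)^{-2}$. Since $Df_s(\xi)=-m\,\xi/|\xi|^2$, the derivative bounds follow. $\square$

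## 3. A priori estimates

In Sections 3 to 5, $u$ is a $\rho$-minimizer of $I_\varepsilon$, and

$$p=\nabla u,\qquad\omega=\langle p\rangle,\qquad j=p/\omega^2,\qquad Z=\{p=0\}.$$

Note that $|j|\le1/\omega$. For $\chi\in C^\infty(\mathbb T;\mathbb R^2)$, we set $\Theta_k=x_k+\chi_k$ and define the random periodic function

$$\zeta_\chi=\frac1{2\pi}\sum_{k=1}^2\big(X_k\cos2\pi\Theta_k+X_{k+2}\sin2\pi\Theta_k\big).$$

It has expectation zero, and

$$\nabla\zeta_\chi=\sum_kY_k\nabla\Theta_k,\qquad\mathbb E|\Delta\zeta_\chi|^2=\sigma^2\sum_k\big(|\Delta\chi_k|^2+4\pi^2|\nabla\Theta_k|^4\big), \tag{6}$$

where $Y_k=X_{k+2}\cos2\pi\Theta_k-X_k\sin2\pi\Theta_k$. At each point $x$, the vector $(Y_1,Y_2)$ has density $\gamma$.

We compare $u$ with $u+\phi+s\zeta_0$ and take expectations. This gives $s_0=s_0(\rho)>0$ such that, whenever $s\le s_0$ and $\|\Delta\phi\|_{L^2}\le\rho/2$,

$$\int F(p)\le\int\Big(f_s(p+\nabla\phi)+\Delta u\,\Delta\phi+\frac12|\Delta\phi|^2\Big)+Cs^2. \tag{7}$$

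**Proposition 2.** *For all $s>0$,*

$$|\{\omega\le s\}|\le Cs^2. \tag{8}$$

*Moreover, $\Delta^2u=-\operatorname{div}j$ in the sense of distributions.*

*Proof.* For $s\le s_0$, take $\phi=0$ in (7) and use (4) and (5). For $s>s_0$, (8) is trivial. In particular, $\omega>0$ a.e. and $1/\omega\in L^1$.

Next, let $\phi$ be smooth. We apply (7) to $s\phi$ and use $f_s\le F$, which gives

$$0\le\int\frac{f_s(p+s\nabla\phi)-f_s(p)}s+\int\Delta u\,\Delta\phi+C_\phi s.$$

By (4), the first integrand is bounded by $C_\phi/\omega$. It tends to $-j\cdot\nabla\phi$ a.e. as $s\to0$. Passing to the limit for $\phi$ and for $-\phi$, we obtain the equation. $\square$

We fix $q=40/39$. By (8) and the layer cake formula, for any disc $B_R$ and $0<s\le R$,

$$\int_{B_R}\frac1\omega\le CR,\qquad\int_{B_R}\frac1{\omega^q}\le CR^{2-q},\qquad\int_{B_R}\frac1{(s+\omega)^2}\le C\ln\frac{2R}s. \tag{9}$$

Let $\Gamma$ be the Green function of $\Delta^2$ on $\mathbb T$. It is even and smooth away from $0$. Near $0$, it differs from $\frac1{8\pi}|x|^2\ln|x|$ by a smooth function. We denote by $K(y)v$ the symmetric matrix with entries $\sum_k\partial_i\partial_l\partial_k\Gamma(y)v_k$. For $|\theta|=1$ and small $r$,

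$$K(r\theta)v=\frac1{4\pi r}\Big[\theta\otimes v+v\otimes\theta+(\theta\cdot v)(I-2\theta\otimes\theta)\Big]+O(|v|). \tag{10}$$

Proposition 2 yields

$$p=-D^2\Gamma*j,\qquad D^2u(x)=\int_{\mathbb T}K(y-x)j(y)\,dy\quad\text{a.e.} \tag{11}$$

By Hölder's inequality, $p$ is continuous and $|p|\le C$. For $0<r\le1/8$, the *Hessian at scale $r$* is

$$A(x,r)=\int_{\mathbb T\setminus B_r(x)}K(y-x)j(y)\,dy.$$

**Lemma 3.** *Let $0<r'\le r\le1/8$, and let $x,x'\in\overline B_r(x_0)$ with $d=|x-x'|>0$. Then*

$$|A(x,r')-A(x_0,r)|\le C\ln\frac{2r}{r'},\qquad|A(x_0,r)|\le C\ln\frac1r, \tag{12}$$

$$|p(x)-p(x')-A(x_0,r)(x-x')|\le Cd\ln\frac{4r}d. \tag{13}$$

*Moreover, let $\kappa(R)=R^{1-2/q}\|1/\omega\|_{L^q(B_R(x_0))}$. For $2\le\Lambda\le1/(4r)$,*

$$|p(x)-p(x_0)-A(x_0,r)(x-x_0)|\le Cr\Big(\frac1\Lambda+\sup_{r\le R\le\Lambda r}\kappa(R)\Big)\le Cr. \tag{14}$$

*Proof.* By (9), each dyadic annulus contributes at most $C$ to $A$. The kernels defining $A(x,r)$ and $A(x_0,r)$ are bounded by $C/r$. Outside $B_{2r}(x_0)$, they differ by at most $Cr|y-x_0|^{-2}$. Hence $|A(x,r)-A(x_0,r)|\le C$, and (12) follows.

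By (11), the vector estimated in (14) equals

$$-\int\Big[D^2\Gamma(x-y)-D^2\Gamma(x_0-y)-\mathbf 1_{\{|y-x_0|\ge r\}}D^3\Gamma(x_0-y)(x-x_0)\Big]j(y)\,dy.$$

On $B_{2r}(x_0)$, the bracket is bounded by $C\big(1+\big|\ln\frac{|x-y|}r\big|+\big|\ln\frac{|x_0-y|}r\big|\big)$. By Hölder's inequality, this disc contributes at most $Cr\kappa(2r)$. Elsewhere, the bracket is bounded by $Cr^2|y-x_0|^{-2}$. A dyadic annulus of outer radius $R$ thus contributes at most $Cr^2\kappa(R)/R$. We sum these contributions, using $\kappa\le C$ for $R>\Lambda r$, and obtain (14).

If $d\ge r$, (13) follows from two applications of (14). If $d<r$, it follows from (14) with centre $x'$ and radius $d$, together with (12). $\square$

## 4. Nondegeneracy near points of small slope

We first show that the Hessian at a point of small slope cannot stay bounded over many scales.

**Proposition 4.** *For every $M>0$ there are $\eta>0$ and $n\in\mathbb N$, depending only on $M$ and $\rho$, with the following property. For any $x_0$, at most $n$ dyadic radii $r\le1/8$ satisfy both*

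$$\omega(x_0)\le\eta r\qquad\text{and}\qquad|A(x_0,r)|\le M. \tag{15}$$

*Proof.* **Step 1.** Call $\chi\in C_c^\infty(\{\omega>0\};\mathbb R^2)$ admissible if $|\nabla\chi|\le1$, and set

$$\mathcal G(\chi)=\sum_{k=1}^2\int|\Delta\chi_k|^2+2D^2F(p)[e_k,\nabla\chi_k]+D^2F(p)[\nabla\chi_k,\nabla\chi_k].$$

For small $s$, we have $I_\varepsilon(u)\le\mathbb E\,I_\varepsilon(u+s\zeta_\chi)$. Outside the support of $\chi$, $\mathbb E\,F(p+s\nabla\zeta_\chi)=f_s(p)\le F(p)$. On this support, $\omega$ is bounded below, so that uniformly

$$\mathbb E\,F(p+s\nabla\zeta_\chi)=F(p)+\frac{s^2\sigma^2}2\sum_kD^2F(p)[\nabla\Theta_k,\nabla\Theta_k]+o(s^2).$$

We let $s\to0$ and use (6) and $\Delta F\le0$. The result is

$$\mathcal G(\chi)\ge-C\qquad\text{for every admissible }\chi. \tag{16}$$

**Step 2.** We claim that, for $\eta$ small enough, (15) implies the existence of an admissible $\chi$ supported in $\{\eta r<|x-x_0|<r\}$ with $\mathcal G(\chi)\le-\eta$.

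Otherwise, there are counterexamples $\varepsilon_m,u_m,x_m,r_m$ with $\eta_m\to0$. In particular, $\varepsilon_m/r_m\to0$. By (13), the maps $r_m^{-1}\nabla u_m(x_m+r_m\,\cdot)$ are bounded and equicontinuous on $\overline B_1$. A subsequence converges uniformly to a gradient $P=\nabla v$ with $P(0)=0$.

The bound (8) is invariant under this scaling. Hence $P\ne0$ a.e., and the rescaled currents are bounded in $L^q(B_1)$. They converge to $P/|P|^2$ a.e., and thus in $L^1(B_1)$. Therefore

$$\Delta^2v=-\operatorname{div}(P/|P|^2)\quad\text{in }B_1. \tag{17}$$

Let $U=B_1\cap\{P\ne0\}$, and identify $\mathbb R^2$ with $\mathbb C$. If we write $P^{-2}=g_1+ig_2$, the rows of $D^2F_0(P)$ are $(g_1,-g_2)$ and $(-g_2,-g_1)$. Suppose that both rows are divergence free in $U$. These two conditions are the Cauchy–Riemann equations. By Weyl's lemma $P^{-2}$ is holomorphic in $U$, and so is the continuous function $P$.

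Since $P'=\frac12\Delta v$ is real, $P(x)=ax+b$ on a component $U_0$ of $U$, with $a\in\mathbb R$ and $(a,b)\ne0$. The boundary of $U_0$ in $B_1$ lies in $\{ax+b=0\}$, which has at most one point. Consequently $P(x)=ax+b$ on all of $B_1$. As $P(0)=0$, we get $b=0$ and $a\ne0$. The left side of (17) then vanishes, whereas the right side is a nonzero Dirac mass. This is impossible.

There is thus $\chi\in C_c^\infty(U;\mathbb R^2)$ with $\sum_k\int D^2F_0(P)[e_k,\nabla\chi_k]<0$. After multiplying $\chi$ by a small constant, we have $|\nabla\chi|\le1$, and the functional $\mathcal G$ formed with $F_0$ and $P$ is negative at $\chi$. By scale invariance and uniform convergence, the values of $\mathcal G$ at $r_m\chi((\cdot-x_m)/r_m)$ tend to this negative number. Since $0\notin U$, these fields are admissible and have the required support for large $m$. This proves the claim.

**Step 3.** Among $n$ dyadic radii satisfying (15), we can choose at least $cn/\ln(2/\eta)$ for which the annuli of Step 2 are disjoint. The sum of the corresponding fields is admissible, and $\mathcal G$ is additive over disjoint supports. By (16), $n\le C\eta^{-1}\ln(2/\eta)$. $\square$

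A large Hessian might still have rank one, as it does along a valley. The next result excludes this.

**Proposition 5.** *There is $M_0=M_0(\rho)$ with the following property. Let $r\le1/8$, $A=A(x_0,r)$ and $M=|A|$, and let $\lambda$ be the smaller of the moduli of the eigenvalues of $A$. If $M\ge M_0$ and $\omega(x_0)\le r/M$, then*

$$|p(x)-p(x_0)-A(x-x_0)|\le CM^{-19/20}r\quad\text{on }\overline B_r(x_0), \tag{18}$$

$$\lambda\ge M^{-9/10}. \tag{19}$$

*Proof.* We use local orthonormal coordinates in which $x_0=0$, $A$ is diagonal, and $Ae_2=\pm Me_2$. By (12), $r\le e^{-M/C}$. All the radii below are therefore small when $M_0$ is large.

**Step 1.** Let $r\le R\le Mr$. Consider $x,x'\in B_R$ on a line parallel to $e_2$, at distance $d\ge R/M^2$. By (12) and (13),

$$|p(x)-p(x')|\ge(M-C\ln M)d\ge Md/2.$$

For $s\ge R/M$, such a line thus meets $B_R\cap\{\omega\le s\}$ in a set of diameter at most $4s/M$. Together with (8), this gives

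$$|B_R\cap\{\omega\le s\}|\le C\min(s^2,Rs/M)\qquad\text{for all }s>0.$$

Hence $\int_{B_R}\omega^{-q}\le C(R/M)^{2-q}$, that is, $\kappa(R)\le CM^{-19/20}$. Now (14) with $\Lambda=M$ gives (18).

**Step 2.** We improve (8) by showing that, for $r/M\le s\le r$,

$$E=B_r\cap\{\omega\le s\}\qquad\text{satisfies}\qquad|E|\le CM^{-1/8}s^2. \tag{20}$$

Put $\ell=M^{1/4}$, $t=s\sqrt\ell$ and $R=re^\ell$. Then $\ln(R/s)\le2\ell$. Fix a smooth function $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and let

$$\phi(x)=t\,x_1\,\psi\big(\ell^{-1}\ln(|x|/r)\big).$$

This function is supported in $\overline B_R$, and $\nabla\phi=te_1$ on $B_r$. Moreover,

$$|\nabla\phi|\le Ct,\qquad|D^2\phi|\le\frac{Ct}{\ell|x|}\mathbf 1_{\{r<|x|<R\}}\le C,\qquad\int|\Delta\phi|^2\le Cs^2.$$

Write $f=f_s$ and $P_\alpha=p+\alpha\nabla\phi$. We add the inequalities (7) for $\phi$ and $-\phi$ and use $f\le F$. By Taylor's formula,

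$$0\le Cs^2+\int_{-1}^1(1-|\alpha|)\int D^2f(P_\alpha)[\nabla\phi,\nabla\phi]\,dx\,d\alpha. \tag{21}$$

With $v=\big(2\partial_1\phi\,\partial_2\phi,\ (\partial_2\phi)^2-(\partial_1\phi)^2\big)$, we have the algebraic identity

$$D^2f[\nabla\phi,\nabla\phi]=(\partial_1\phi)^2\Delta f+D^2f[e_2,v].$$

The first term on the right is nonpositive. By (5), it is at most $-ct^2/s^2$ when $x\in E$ and $|\alpha|\le s/t$. Its contribution to (21) is therefore at most $-c\sqrt\ell\,|E|$.

For the second term, we use $\partial_2P_\alpha=\pm Me_2+(D^2u-A)e_2+\alpha\,\partial_2\nabla\phi$. We integrate $\partial_2(Df(P_\alpha))\cdot v$ by parts and find

$$M\Big|\int D^2f(P_\alpha)[e_2,v]\Big|\le\int|Df(P_\alpha)|\,|\partial_2v|+Ct^2\int_{B_R}|D^2f(P_\alpha)|\big(1+|D^2u-A|\big). \tag{22}$$

Since $|P_\alpha-p|\le Cs\sqrt\ell$, (4) gives $|D^kf(P_\alpha)|\le C\ell^{k/2}(s+\omega)^{-k}$ for $k=1,2$. By (9), the first integral on the right of (22) is at most

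$$C\sqrt\ell\,\frac{t^2}\ell\int_{\{r<|x|<R\}}\frac{dx}{|x|\,\omega}\le C\ell^{3/2}s^2.$$

To treat the second one, let $r'=s^2/R$. By (12), $|A(\cdot,r')-A|\le C\ell$ on $B_R$. By (11) and (9),

$$\int_{B_R}|D^2u-A(\cdot,r')|\le Cr'\int_{B_{2R}}\frac1\omega\le Cs^2.$$

Using (9) once more, we obtain

$$\int_{B_R}\frac{1+|D^2u-A|}{(s+\omega)^2}\le C\ell^2.$$

The right side of (22) is thus at most $C\ell^4s^2=CMs^2$. Inequality (21) becomes $\sqrt\ell\,|E|\le Cs^2$, which is (20).

**Step 3.** Suppose that $\lambda<M^{-9/10}$, and take $s=2M^{-9/10}r$. By (18) and $\omega(0)\le r/M$, we have $\omega\le s$ on the rectangle

$$|x_1|<r/2,\qquad|x_2|<M^{-19/10}r/2.$$

The area of this rectangle is $\frac14M^{-1/10}s^2$. For large $M$, this contradicts (20). $\square$

## 5. Shape of the mounds

Identifying again $\mathbb R^2$ with $\mathbb C$, we write a symmetric matrix as $\xi\mapsto a\xi+b\bar\xi$, with $a\in\mathbb R$ and $b\in\mathbb C$. Its eigenvalues are $a\pm|b|$, so that $M=|a|+|b|$ and $\lambda=\big||a|-|b|\big|$. At a critical point, the Hessian at scale $r$ obeys an explicit differential equation.

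**Lemma 6.** *Let $z\in Z$ and $r=e^{-\tau}\le1/8$, and let $a(\tau),b(\tau)$ be the coefficients of $A(z,r)$. They are locally absolutely continuous. Provided $M_0$ is large enough, for a.e. $\tau$ such that $M\ge M_0$ and $\varepsilon\le r/M$,*

$$(\dot a,\dot b)=O\big(M^{-39/20}\lambda^{-1}\big)+\begin{cases}\Big(\dfrac1{2a},\ \dfrac b{4a^2}\Big)&\text{if }|a|>|b|,\\[3mm]\Big(0,\ \dfrac1{4\bar b}\Big)&\text{if }|a|<|b|.\end{cases} \tag{23}$$

*Proof.* By the definition of $A$,

$$\dot A=r^2\int_{|\theta|=1}K(r\theta)\,j(z+r\theta)\,d\theta\qquad\text{for a.e. }\tau.$$

Proposition 5 applies, because $\omega(z)=\varepsilon$. It gives $p(z+r\theta)=r\big(A\theta+O(M^{-19/20})\big)$ and $|A\theta|\ge M^{-9/10}$. Since $\varepsilon\le r/M$, it follows that

$$r\,j(z+r\theta)=v(\theta)+O\big(M^{-19/20}|A\theta|^{-2}\big),\qquad v(\theta)=\frac{A\theta}{|A\theta|^2}.$$

We have $\int|A\theta|^{-2}d\theta=2\pi/(\lambda M)$. This accounts for the error in (23). The remainder in (10) contributes $O(r/\lambda)$, which is smaller because $r\le e^{-M/C}$.

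It remains to compute the main term. Let $w=\bar\theta v=(a+\bar b\theta^2)^{-1}$. The bracket in (10) is the map

$$\xi\mapsto(\operatorname{Re}w)\,\xi+\tfrac12\theta^2(w-\bar w)\,\bar\xi.$$

The main terms of $\dot a$ and $\dot b$ are thus the means over the unit circle of $\frac12\operatorname{Re}w$ and $\frac14\theta^2(w-\bar w)$. If $|a|>|b|$, then $w=a^{-1}\sum_{k\ge0}(-\bar b\theta^2/a)^k$. If $|a|<|b|$, then $w=\bar b^{-1}\bar\theta^2\sum_{k\ge0}(-a\bar\theta^2/\bar b)^k$. Termwise integration gives (23). $\square$

The main result can now be stated.

**Theorem 7.** *For every $\rho>0$ there are positive constants $\varepsilon_0,r_0,c,C$ such that the following holds. Let $0\le\varepsilon\le\varepsilon_0$, let $u$ be a $\rho$-minimizer of $I_\varepsilon$, and let $Z$ be the set of its critical points.*

*(a) Distinct points of $Z$ are at distance at least $2r_0$. Outside the discs $B_{r_0}(z)$, $z\in Z$, we have $c\le|\nabla u|\le C$ and $|D^2u|\le C$. The function $u$ is real analytic on $\mathbb T\setminus Z$.*

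*(b) To each $z\in Z$ corresponds a symmetric matrix $S_z$, which equals $-I$ (summit), equals $I$ (pit), or has eigenvalues $\pm1/\sqrt2$ (saddle). For $0<|x-z|\le r_0$ and $T=\ln\frac1{|x-z|+\varepsilon}$,*

$$|\nabla u(x)-\sqrt T\,S_z(x-z)|\le CT^{1/4}|x-z|,\qquad|D^2u(x)-\sqrt T\,S_z|\le CT^{1/4}. \tag{24}$$

*If $\varepsilon>0$, this also holds at $x=z$, and $z$ is nondegenerate.*

*(c) The number $N(u)$ of critical points satisfies $4\le N(u)\le C$, and exactly half of them are saddles.*

*Proof.* **Step 1: growth of both eigenvalues.** Fix $z\in Z$ and use the notation of Lemma 6. Let $r_\varepsilon=\varepsilon\ln^2(1/\varepsilon)$ and $\tau_\varepsilon=\ln(1/r_\varepsilon)$, with $r_0$ not to be confused with these: for $\varepsilon=0$ we read $r_\varepsilon$ as zero and $\tau_\varepsilon$ as $\infty$. By (12), the condition $\varepsilon\le r/M$ holds for $r\ge r_\varepsilon$ if $\varepsilon_0$ is small.

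Proposition 4 provides $\tau_0\le C$ with $M(\tau_0)>M_0$, again if $\varepsilon_0$ is small. By (12), $M(\tau_0)\le C$.

As long as $M\ge M_0$ and $\tau<\tau_\varepsilon$, (19) shows that $|a|-|b|$ keeps its sign. It also shows that the error in (23) is $O(M^{-21/20})$. In the first case of (23), the main terms of $\dot M$ and $\dot\lambda$ are $\frac1{2|a|}\pm\frac{|b|}{4a^2}$. In the second case, both equal $\frac1{4|b|}$. If $M_0$ has been chosen large enough, we deduce in either case that

$$\frac1{5M}\le\dot M\le\frac2M,\qquad\dot\lambda\ge\frac1{5M}.$$

Thus $M$ stays above $M_0$ on $[\tau_0,\tau_\varepsilon)$, and $\lambda\ge(M-M(\tau_0))/10$. Hence there is $\tau_1\le C$ such that

$$c\sqrt\tau\le\lambda\le M\le C\sqrt\tau\qquad\text{on }[\tau_1,\tau_\varepsilon).$$

On this interval, the error in (23) is $O(\tau^{-59/40})$.

**Step 2: integration.** If $|a|>|b|$, then $\frac d{d\tau}a^2=1+O(\tau^{-39/40})$, so that $a^2=\tau+O(\tau^{1/40})$. It follows that $\dot b=b/(4\tau)+O(\tau^{-59/40})$, and therefore $b=O(\tau^{1/4})$.

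If $|a|<|b|$, then $a=O(1)$ and $|b|^2=\tau/2+O(\tau^{1/40})$. The main term of $\dot b$ is a real multiple of $b$, so $\frac d{d\tau}(b/|b|)=O(\tau^{-79/40})$. Consequently $b=\beta\sqrt{\tau/2}+O(1)$, where $\beta$ is the limit of $b/|b|$ at $\tau_\varepsilon$.

In both cases, there is a matrix $S_z$ as in (b) such that

$$A(z,e^{-\tau})=\sqrt\tau\,S_z+O(\tau^{1/4})\qquad\text{on }[\tau_1,\tau_\varepsilon). \tag{25}$$

**Step 3: proof of (b).** For $r_\varepsilon\le r=|x-z|\le e^{-\tau_1}$, we have $T=\ln(1/r)+O(1)$. The first inequality in (24) then follows from (14) and (25).

Suppose next that $\varepsilon>0$ and $|x-z|\le r_\varepsilon$. Since $|j|\le1/\varepsilon$, (11) and (12) give

$$D^2u(x)=A(x,\varepsilon)+O(1)=A(z,r_\varepsilon)+O(\ln\tau_\varepsilon).$$

Here $T=\tau_\varepsilon+O(\ln\tau_\varepsilon)$. This proves the second inequality in (24) on $\overline B_{r_\varepsilon}(z)$, and the first follows by integration.

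We now fix $r_0$, and then $\varepsilon_0$, so small that the first inequality in (24) holds on $\overline B_{2r_0}(z)$ with $CT^{1/4}\le\frac14\sqrt T$ and $T\ge9$. Then $|p(x)|\ge|x-z|$ on this disc. For $r_\varepsilon\le r=|x-z|\le r_0$, we therefore have $|j|\le2/r$ on $B_{r/2}(x)$. Hence

$$D^2u(x)=A(x,r/2)+O(1)=A(z,r)+O(1),$$

which completes the proof of (b). The separation of the critical points has also been proved.

**Step 4: proof of (a).** Suppose that $\omega(x_0)\le\eta'$, where $\eta'=\eta'(\rho)$ is small. By Proposition 4, there is $r\in[cr_0,r_0]$ with $M=|A(x_0,r)|>M_0$. By (12) we have $M\le C$, so we may assume that $\eta'\le r/M$. Proposition 5 then shows that the continuous map

$$\xi\mapsto\xi-A(x_0,r)^{-1}p(x_0+\xi)$$

takes $\overline B_r$ into itself, since $M^{9/10}(M^{-1}+CM^{-19/20})\le1$ for $M_0$ large. By Brouwer's theorem, $p$ vanishes somewhere in $\overline B_r(x_0)$.

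Thus $\omega>\eta'$ at distance greater than $r_0$ from $Z$. We take $\varepsilon_0\le\eta'/2$. With Step 3, this gives $|p|\ge c$ at distance at least $r_0/2$ from $Z$. The bound on $D^2u$ follows from (11) and (12).

On $\mathbb T\setminus Z$, $j$ is an analytic function of $\nabla u$, which is Hölder continuous by (13). Schauder estimates show that $u$ is smooth there. Smooth solutions of analytic elliptic equations are analytic [12].

**Step 5: proof of (c).** The separation gives $N(u)\le C$. By (24), the index of the continuous vector field $\nabla u$ at $z$ is the sign of $\det S_z$. The indices add up to zero on the torus, so half of the critical points are saddles. By (24) again, a maximum point of $u$ is a summit and a minimum point is a pit. Hence $N(u)\ge4$. $\square$

In particular, for $\varepsilon=0$, the Hessian of any local minimizer is unbounded near each of its critical points, and locally bounded elsewhere.

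## 6. Expansion of the minimum energy

Let $e_\varepsilon=\min_{\mathcal H}I_\varepsilon$. We denote by $N$ the largest number of critical points of a global minimizer of $I_0$. By Theorem 7, $N$ is finite, even, and at least $4$.

**Theorem 8.** *There are absolute constants $\varepsilon_1,C>0$ such that, for $0<\varepsilon\le\varepsilon_1$, every global minimizer of $I_\varepsilon$ has exactly $N$ critical points, and*

$$\Big|e_\varepsilon-e_0+\frac{3\pi}2N\varepsilon^2\ln\ln\frac1\varepsilon\Big|\le C\varepsilon^2. \tag{26}$$

*Any sequence of global minimizers with $\varepsilon\to0$ has a subsequence converging to a global minimizer $u_0$ of $I_0$ with $N$ critical points. The convergence holds in $C^1(\mathbb T)$, and in $C^\infty$ on compact sets containing no critical point of $u_0$.*

*Proof.* Let $u$ be a global minimizer of either $I_0$ or $I_\varepsilon$. We estimate

$$I_0(u)-I_\varepsilon(u)=\frac12\int\ln\Big(1+\frac{\varepsilon^2}{|\nabla u|^2}\Big).$$

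By Theorem 7, the complement of the discs $B_{r_0}(z)$ contributes $O(\varepsilon^2)$. So does each disc $B_\varepsilon(z)$, because $|\nabla u(x)|\ge|x-z|$ there. For $\varepsilon\le r=|x-z|\le r_0$, (24) gives

$$\ln\Big(1+\frac{\varepsilon^2}{|\nabla u|^2}\Big)=\frac{\varepsilon^2}{|S_z|^2r^2\ln(1/r)}+O\Big(\frac{\varepsilon^2}{r^2\ln^{5/4}(1/r)}+\frac{\varepsilon^4}{r^4}\Big).$$

This annulus contributes $\pi|S_z|^{-2}\varepsilon^2\ln\ln\frac1\varepsilon+O(\varepsilon^2)$. Now $|S_z|^{-2}$ equals $1$ at half of the critical points and $2$ at the others. Therefore

$$I_0(u)-I_\varepsilon(u)=\frac{3\pi}2N(u)\,\varepsilon^2\ln\ln\frac1\varepsilon+O(\varepsilon^2). \tag{27}$$

Let $u_\varepsilon$ minimize $I_\varepsilon$, and let $u_*$ be a minimizer of $I_0$ with $N$ critical points. Then

$$I_0(u_*)-I_\varepsilon(u_*)\le e_0-e_\varepsilon\le I_0(u_\varepsilon)-I_\varepsilon(u_\varepsilon). \tag{28}$$

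By (27), $N(u_\varepsilon)\ge N-C/\ln\ln\frac1\varepsilon$. Hence $N(u_\varepsilon)\ge N$ for small $\varepsilon$.

Consider now any sequence $\varepsilon\to0$. The gradients $\nabla u_\varepsilon$ are bounded and equicontinuous by (12) and (13). Moreover, $\int|\Delta u_\varepsilon|^2=\int j\cdot p\le1$. A subsequence thus converges to some $u_0$ in $C^1$ and weakly in $H^2$. By Fatou's lemma and $I_\varepsilon\le I_0$,

$$I_0(u_0)\le\liminf e_\varepsilon\le e_0,$$

so $u_0$ minimizes $I_0$. The critical points of $u_\varepsilon$ are $2r_0$-separated. Along a further subsequence, they converge to distinct critical points of $u_0$. Hence $N(u_\varepsilon)\le N(u_0)\le N$ along this subsequence.

The sequence was arbitrary, so $N(u_\varepsilon)=N$ for all small $\varepsilon$, and $N(u_0)=N$. Estimate (26) follows from (27) and (28). The smooth convergence follows from interior Schauder estimates. $\square$

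Recall that $\mathcal J=L^2(I_\varepsilon+\ln\varepsilon)$, $L^2\varepsilon^2=\delta$ and $D^2h(x)=\delta^{-1/2}D^2u(x/L)$. With these relations, Theorems 7 and 8 give the statements announced in the introduction.

## 7. Summary and conclusion

We have described the ground states of the model without slope selection on a large periodic square. They have a fixed number of well separated summits, pits and saddles. On the scale of the system, the surface is smooth between these points. At these points, the curvature grows like the square root of $\ln(L/\sqrt\delta)$, with universal constants. The same points produce a term of order $\delta\ln\ln(L/\sqrt\delta)$ in the minimum energy. This term selects, among the minimizers of the limit functional, those with the most critical points.

Some questions remain open. Proposition 4 rests on a compactness argument, so our constants are not explicit. We have proved neither that $N=4$ nor that the ground state is unique up to symmetries. The proofs also use competitors of finite amplitude, and they do not cover equilibria that are only known to be linearly stable. Theorem 7 therefore describes the limit of the DC algorithm of [8] when this limit is a $\rho$-minimizer and $\varepsilon\le\varepsilon_0(\rho)$. We have not shown that the algorithm always reaches such a state.
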